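\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\sloppy

\title{A Short Proof that Feedback Helps Secrecy\\ over Combination Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mishra, Fragouli, Prabhakaran and Diggavi studied secure multicast over
canonical combination networks with mincut $h\geq 2$, $m>h$ coding points and
one passive adversarial node. They proved that the secrecy rate is at most
$(h-1)^2/h$ when the edges are directed, and that undirected edges permit a
higher rate once $m\geq 2h-1$. We give a shorter proof of the directed bound,
valid for nonlinear protocols with private randomness at every node. It uses
secrecy at only two nodes and adds the resulting inequalities through the
identity $H(Z)=H(Z|Y)+I(Z;Y)$. We also give self-contained versions of their
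arguments for the undirected network.
\end{abstract}

\section{Introduction}

Suppose that a message has to reach many receivers through relays, any one of
which may be curious about it. A relay that combines several incoming streams
is then a source of difficulty. If it hears too much, it learns about the
message. If it hears too little, the receivers below it cannot decode.

For an adversary who taps edges, secure network coding goes back to Cai and
Yeung \cite{cai_yeung}. Untrusted nodes in combination networks were examined
in \cite{untrusting}. The work closest to this note is that of Mishra,
Fragouli, Prabhakaran and Diggavi \cite{mishra}, who showed that feedback can
raise the secrecy rate against a single node. Their result consists of an outer
bound for directed canonical combination networks and a pair of bounds for
undirected ones, restated below as Theorems~\ref{thm:directed}
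and~\ref{thm:undirected}. Later work includes cut-set bounds that account for
backward edges \cite{huang}, and schemes against node adversaries under
connectivity assumptions \cite{sayyari}. We know of no proof of the directed
bound other than the one in \cite{mishra}.

That bound is the technically demanding part of the result. Its original proof
estimates the dependence among the outgoing edges of the source, transfers the
estimate to the next layer, and recovers it from a chain rule expansion at the
receivers. We avoid this dependence altogether. We split the entropy of each
source edge into a part that is revealed to one coding node and a part that is
concealed from it. One position of the adversary forces the concealed parts to
be large, and a second forces the revealed parts to be large. Adding the two
gives the bound.

This argument is the contribution of the note. For the undirected network we
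keep the ideas of \cite{mishra}, and replace the two external results used
there by direct arguments. Both theorems are thereby proved in full from basic
properties of entropy and polynomial interpolation.

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:example} shows
the idea on the smallest network. Section~\ref{sec:directed} proves the
directed bound. Section~\ref{sec:undirected} treats undirected networks and
deduces the gain from feedback.

\section{Notation and model}\label{sec:setup}

We use the model of \cite{mishra}. A source $S$ holds a message $\W$. Edges
carry symbols of a finite field $\F$, which a scheme is free to choose, and
logarithms are to base $|\F|$. Every node has private randomness, and these
random variables and $\W$ are mutually independent. A node may send any
function of what it knows at the time. An $N$-round secure protocol meets three
requirements.
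\begin{itemize}
\item \textit{Round}: an edge carries at most one symbol per round, in either
direction if it is undirected. A symbol may be relayed within the round in
which it arrives. The order and directions of transmissions are fixed in
advance, so the traffic on an edge has entropy at most~$N$.
\item \textit{Decodability}: each receiver recovers $\W$ without error.
\item \textit{Secrecy}: the view of each node other than the source and the
receivers is independent of $\W$. The view consists of the node's randomness
and the symbols on its edges.
\end{itemize}
The last requirement is secrecy against a \textit{$1$-node adversary}. The
\textit{secrecy rate} is $H(\W)/N$.

\paragraph*{Canonical combination networks (CCNs)}
Let $m\geq h\geq 2$. The directed $(m,h)$-CCN has the edges
\begin{align*}
&S\to S_i,\quad S_i\to A_i && (1\leq i\leq h),\\
&S_i\to A_j && (1\leq i\leq h<j\leq m),\\
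&A_j\to B_j && (1\leq j\leq m).
\end{align*}
In addition, every set of $h$ nodes among $B_1,\ldots,B_m$ has its own
receiver, with one edge from each node of the set. Dropping the orientations
gives the undirected $(m,h)$-CCN.

In a directed CCN with $m>h$, let $Z_i$ be everything sent on $S\to S_i$, and
let $Y_i$ be everything sent on $S_i\to A_{h+1}$. We write $Z_{a:b}$ for
$(Z_a,\ldots,Z_b)$, and $Z_{-i}$ for $Z_{1:h}$ with $Z_i$ left out.

\section{Illustrating example}\label{sec:example}

\paragraph*{The directed $(3,2)$-CCN}
The receiver attached to $B_1,B_3$ hears the source only through $(Z_1,Y_2)$,
so this pair determines $\W$. By symmetry, so does $(Z_2,Y_1)$.

Node $A_3$ sees $(Y_1,Y_2)$ and knows nothing about $\W$, yet $Z_1$ would tell
it the whole message. Hence $H(\W)\leq H(Z_1|Y_1)$. Node $S_2$ sees $Z_2$ and
knows nothing about $\W$, yet $Y_1$ would tell it the whole message. As $Y_1$
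is generated from $Z_1$, this requires $H(\W)\leq I(Z_1;Y_1)$. Together,
$2H(\W)\leq H(Z_1)\leq N$, and the rate is at most $1/2$.

\paragraph*{\bf Intuition}
Node $S_1$ must withhold a message's worth of its input from $A_3$, and must
also disclose a message's worth. Both amounts have to arrive on a single edge.
The general proof applies this reasoning to $S_1,\ldots,S_{h-1}$.

\section{Directed CCN with 1-node adversary}\label{sec:directed}

\begin{theorem}[{\cite[Theorem 1]{mishra}}]\label{thm:directed}
If $m\geq h+1$, every protocol for the directed $(m,h)$-CCN that is secure
against a $1$-node adversary has secrecy rate at most $(h-1)^2/h$.
\end{theorem}

\begin{IEEEproof}
For $1\leq i\leq h$, take the receiver attached to all of $B_1,\ldots,B_{h+1}$
except $B_i$. Its output is a function of $(Z_{-i},Y_i)$ and of the randomness
of nodes other than $S$ and $S_i$. This randomness is independent of
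$(\W,Z_{-i},Y_i)$, so decodability gives
\begin{equation}\label{eq:cut}
H(\W|Z_{-i},Y_i)=0 .
\end{equation}

\noindent\textit{Adversary at $A_{h+1}$:}
\begin{align}
H(\W)&\stackrel{(a)}{=}H(\W|Y_{1:h})
\stackrel{(b)}{\leq}H(Z_{1:h-1}|Y_{1:h})\nonumber\\
&\leq\sum_{i=1}^{h-1}H(Z_i|Y_i).\label{eq:concealed}
\end{align}
Here (a) is secrecy at $A_{h+1}$, and (b) uses \eqref{eq:cut} with $i=h$.

\smallskip
\noindent\textit{Adversary at $S_h$:} for each $i<h$,
\begin{align}
H(\W)&\stackrel{(c)}{=}I(\W;Z_{-i},Y_i|Z_h)\nonumber\\
&=I(\W;Z_{-i}|Z_h)+I(\W;Y_i|Z_{-i})\nonumber\\
&\stackrel{(d)}{\leq}(h-2)N+I(Z_i;Y_i).\label{eq:revealed}
\end{align}
Here (c) combines secrecy at $S_h$ with \eqref{eq:cut}. In (d), the first term
is at most $(h-2)N$ because $Z_{-i}$ involves $h-2$ edges besides that of
$Z_h$. The second is at most $I(\W,Z_{-i};Y_i)\leq I(Z_i;Y_i)$ by data
processing, since $S_i$ computes $Y_i$ from $Z_i$ and randomness independent of
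$(\W,Z_{1:h})$.

Now add \eqref{eq:concealed} to the $h-1$ inequalities \eqref{eq:revealed}.
Since $H(Z_i|Y_i)+I(Z_i;Y_i)=H(Z_i)\leq N$, we obtain
\[
hH(\W)\leq(h-1)(h-2)N+(h-1)N=(h-1)^2N,
\]
which is the claim.
\end{IEEEproof}

\paragraph*{Comparison with the original proof}
The proof in \cite{mishra} uses the same receivers, and also begins its lower
layer estimate from secrecy at $A_{h+1}$. Steps (a) and (b) are the usual
wiretap cut argument, as in \cite{cai_yeung}. The difference is in the quantity
being tracked. The original follows $I(Z_i;Z_{-i})$ through three stages: top
layer constraints, Markov relations between blocks of variables, and lower
layer constraints. This brings in the traffic on the edges $S_i\to A_i$ and
secrecy at $h$ nodes. In \eqref{eq:concealed} and \eqref{eq:revealed}, each
entropy term in the final bounds concerns one pair $(Z_i,Y_i)$, so nothing has
to be transferred between layers.

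\section{Undirected CCN with 1-node adversary}\label{sec:undirected}

We now prove the other half of the result. The cut and the key distribution
below are those of \cite{mishra}, which credits \cite{untrusting,cui} for
cancelling keys inside a network. In place of the crypto-inequality of
\cite{jain} we use the fact behind it, the rectangle property of transcripts
\cite{kushilevitz}, and verify it directly. In place of a general secure
network code \cite{cai_yeung} we use polynomial secret sharing \cite{shamir} in
its ramp form \cite{blakley}.

\begin{theorem}[{\cite[Theorem 2]{mishra}}]\label{thm:undirected}
In the undirected $(m,h)$-CCN, the secrecy rate against a $1$-node adversary is
at most $h-1$. If $m\geq h+1$, the rate
\[
(h-1)\,\frac{m-h+1}{m-h+2}
\]
is achievable, and any field with at least $m$ elements can be used.
\end{theorem}

This rate exceeds the bound of Theorem~\ref{thm:directed} exactly when
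$m-h+2>h$. Feedback therefore gives a strict gain for all $h\geq2$ and
$m\geq 2h-1$.

\begin{IEEEproof}
\textit{Outer bound:}
Let $R$ be the receiver attached to $B_1,\ldots,B_h$, let $K$ be its
randomness, and let $U_i$ be the traffic in both directions between $R$ and
$B_i$. By induction on the transmissions, $U_{1:h}=u$ holds exactly when each
of the two sides, $R$ and the rest of the network, sends its own symbols of $u$
on being fed the other side's symbols of $u$. For $R$ this is a condition on
$K$ alone. For the other side it is a condition on $\W$ and the remaining
randomness, which are independent of $K$. Thus $K$ and $\W$ stay independent
given $U_{1:h}$, and $H(\W|U_{1:h})=H(\W|U_{1:h},K)=0$. Secrecy at $B_1$ now
gives
\[
H(\W)=H(\W|U_1)\leq H(U_{2:h})\leq(h-1)N.
\]

\noindent\textit{Scheme:}
Put $n=m-h$ and choose distinct $\alpha_1,\ldots,\alpha_m\in\F$. By Lagrange
interpolation there are constants $\lambda_{ji}$ such that
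$f(\alpha_j)=\sum_{i=1}^h\lambda_{ji}f(\alpha_i)$ for every polynomial $f$ of
degree less than $h$. A \textit{key} is a uniformly random element of
$\{k\in\F^h:\sum_i k_i=0\}$.

In an initial round, each of the $n+2$ nodes $S,R,A_{h+1},\ldots,A_m$ draws a
key and sends its $i$th coordinate to $S_i$, for every $i$. The receiver $R$
uses the path through $B_i$ and $A_i$, and the others use their direct edges,
so no edge is used twice. For each $j>h$, list the $n+1$ keys \emph{not} drawn
by $A_j$ as $k^{j,1},\ldots,k^{j,n+1}$.

The message consists of independent uniform symbols $w_{t,l}$, where
$1\leq t\leq n+1$ and $1\leq l\leq h-1$. For each $t$, the source draws a fresh
uniform $r_t\in\F$ and forms
\[
f_t(x)=r_t+w_{t,1}x+\cdots+w_{t,h-1}x^{h-1}.
\]
One further round then delivers $f_t$ as follows.
\begin{enumerate}
\item For $i\leq h$, the value $f_t(\alpha_i)$ travels along $S,S_i,A_i,B_i$.
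\item For $j>h$, each $S_i$ sends $\lambda_{ji}f_t(\alpha_i)+k^{j,t}_i$ to
$A_j$. These $h$ symbols add up to $f_t(\alpha_j)$, which $A_j$ sends to $B_j$.
\item Each $B_j$ passes $f_t(\alpha_j)$ to its receivers, and each receiver
interpolates $f_t$ from its $h$ values.
\end{enumerate}
In all, $(h-1)(n+1)$ message symbols are delivered in $n+2$ rounds, which is
the stated rate.

\smallskip
\noindent\textit{Secrecy:}
Fix the value of the message. For any single $j$, the vector
$X_j=(f_t(\alpha_j))_{t}$ is uniform, because of the $r_t$, and is independent
of the keys. The views of $S_j$ and $A_j$ for $j\leq h$, and of $B_j$ for every
$j$, are fixed functions of $X_j$ and the keys. For $A_j$ with $j>h$, condition
on its own key and on all the polynomials. The $n+1$ vectors that it receives
are then independent, and the $t$th is uniform among the vectors with
coordinate sum $f_t(\alpha_j)$. The law of its view therefore depends on the
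polynomials only through $X_j$. In every case the view has the same law for all
values of the message.
\end{IEEEproof}

\end{document}
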